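# A Short Proof of the Weak RIP Recovery Theorem in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We first give a short, self-contained proof of H. Inoue's theorem that the condition $2\theta_{T_0,r/5}+\sqrt{5s/(2r)}\,\theta_{T_0,r}<1$, where $r<s=|T_0|$, implies the weak RIP and an error bound for $l_1$ minimization. The proof replaces the error vector by one sparse vector, instead of decomposing it into blocks or into a convex combination. It needs only the weaker condition $2\theta_{T_0,\lceil r/8\rceil}+\sqrt{2s/r}\,\theta_{T_0,r}<1$ and gives smaller constants. We then show that the same replacement yields the recovery condition of T. Cai and A. Zhang in a few lines.

**Keywords:** Compressed sensing, $l_1$ minimization, Restricted isometry property, Sparse signal recovery, Weak restricted isometry property.

## 1 Introduction

Compressed sensing (CS) is concerned with estimating a nearly sparse vector $x\in\mathbf R^n$ from data

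$$y=Ax+z,\qquad \|z\|_2\le\varepsilon, \tag{1.1}$$

where $A$ is a real $m\times n$ matrix, typically with $m<n$. The estimator studied here is any solution $x^\star$ of

$$\min_{\tilde x\in\mathbf R^n}\|\tilde x\|_1\quad\text{subject to}\quad\|y-A\tilde x\|_2\le\varepsilon. \tag{1.2}$$

We put $E=A^{\mathsf T}A-I$ and write $E_{S,T}$ for its submatrix with rows in $S$ and columns in $T$. The spectral norm is denoted by $\|\cdot\|$. The vector $x_S$ equals $x$ on $S$ and vanishes elsewhere.

**Definition 1.1.** Let $\delta_s=\max_{|S|\le s}\|E_{S,S}\|$. The matrix $A$ has the restricted isometry property (RIP) of order $s$ if $\delta_s<1$.

This notion is due to E.J. Candès and T. Tao [1]. Recovery of $s$-sparse vectors was proved under $\delta_{2s}<\sqrt2-1$ by E.J. Candès [2], and under $\delta_s<0.307$ by T. Cai, L. Wang and G. Xu [3]. Both proofs sort the error $x^\star-x$ into blocks and sum their norms. T. Cai and A. Zhang [4] reached the condition $\delta_{s+r}<\sqrt{r/(s+r)}$ by writing the tail of the error as a convex combination of sparse vectors.

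E.J. Candès and Y. Plan [5] introduced a version of the RIP attached to one set $T_0\subset\{1,\dots,n\}$ with $|T_0|=s$.

**Definition 1.2.** With $T$ ranging over the subsets of $T_0^c$ with $|T|\le r$, let

$$\delta_{T_0,r}=\max_T\|E_{T_0\cup T,\,T_0\cup T}\|,\qquad
\theta_{T_0,r}=\max_T\max\big(\|E_{T_0,T_0}\|,\ \|E_{T,T}\|,\ \|E_{T,T_0}\|\big).$$

The matrix $A$ has the weak RIP with respect to $T_0$ of order $r$ if $\delta_{T_0,r}<1$.

The number $\theta_{T_0,r}$ is the coefficient of correlation of H. Inoue [6]. Its three terms, maximized over $T$, are denoted there by $\delta(T_0)$, $\delta_r(T_0^c)$ and $\mu_{T_0,r}$. The main result of that paper is the following.

**Theorem 1.1** ([6, Theorem 2.2]). Let $0<r<s$ and assume

$$\Delta:=1-2\theta_{T_0,r/5}-\sqrt{\frac{5s}{2r}}\,\theta_{T_0,r}>0. \tag{1.3}$$

Then $A$ has the weak RIP with respect to $T_0$ of order $r$, and $\|x^\star-x\|_2\le C_0\|x-x_{T_0}\|_1+C_1\varepsilon$, where

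$$C_0=\sqrt{\frac5r}\;\frac{1-2\theta_{T_0,r/5}+\sqrt2\,\theta_{T_0,r}}{\Delta},\qquad
C_1=\frac{2\left(1+\sqrt{\frac{5s}{2r}}\right)\sqrt{1+\theta_{T_0,r/5}}}{\Delta}.$$

In particular, $\|x^\star-x\|_2\le C_1\varepsilon$ when $x$ is supported in $T_0$.

The statement in [6] also assumes $\delta(T_0)<1$ and $\delta_r(T_0^c)<1$, both of which follow from (1.3). It treats $r/5$ as an integer. We allow every $r$ and round the index $r/5$ up.

The proof in [6] uses one block of size $r/5$ followed by blocks of size $4r/5$. Their norms are summed by a telescoping argument based on a sharp $l_1$–$l_2$ inequality imported from [3].

In Section 2 we prove a stronger theorem without quoting any result. The key observation is that the matrix needs to act on the error only through a single inner product. It is therefore enough to find one sparse vector for which this inner product is no larger, and such a vector can be written down. In Section 3 we apply the same observation to the condition of [4]. The random matrix estimates of [6] are not considered here.

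## 2 The Weak RIP and CS by Sparse Replacement

Throughout this section, $k$ and $r$ are integers with $1\le k\le r\le s$ and $r\le 8k$, and

$$a=\theta_{T_0,k},\qquad b=\theta_{T_0,r},\qquad \sigma=\|x-x_{T_0}\|_1 .$$

**Theorem 2.1.** Assume $d:=1-2a-\sqrt{2s/r}\,b>0$. Then $\delta_{T_0,r}\le 2a+\sqrt2\,b<1$ and

$$\|x^\star-x\|_2\le\frac{2}{\sqrt r}\;\frac{1-2a+b/\sqrt2}{d}\;\sigma+\frac{\sqrt2+2\sqrt{2s/r}}{d}\;\varepsilon. \tag{2.1}$$

The proof uses two lemmas. The first constructs the sparse replacement, and it holds for every matrix $A$ and every integer $r\ge1$.

**Lemma 2.1.** For $h\in\mathbf R^n$ put

$$t=\|h_{T_0^c}\|_1/r,\qquad S=T_0\cup\{i:\ |h_i|>t\},\qquad u=h_S.$$

There is a vector $v$ with $v_S=u$ and at most $r$ nonzero entries in $T_0^c$ such that

$$\langle Au,Av\rangle\le\langle Au,Ah\rangle,\qquad \|v_{S^c}\|_2^2\le rt^2,\qquad \|h_{S^c}\|_2^2\le rt^2 . \tag{2.2}$$

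**Proof.** If $t=0$, take $v=h$. Otherwise put $l=r-|S\setminus T_0|$. Then $\|h_{S^c}\|_\infty\le t$ and $\|h_{S^c}\|_1\le lt$, so $l\ge0$ and $\|h_{S^c}\|_2^2\le rt^2$.

Let $g=A^{\mathsf T}Au$. Let $R\subset S^c$ consist of the $l$ indices with the largest $|g_i|$, taking $R=S^c$ if $|S^c|<l$. Define

$$v=u-t\,\operatorname{sgn}(g_R).$$

Only the first inequality in (2.2) remains to be checked. Let $\gamma$ be the largest $|g_i|$ on $S^c\setminus R$, or $0$ if this set is empty. In both cases $\gamma l=\gamma|R|$, and so

$$\langle g,u-h\rangle\le\sum_{i\in S^c}|g_i||h_i|\le\gamma\|h_{S^c}\|_1+t\sum_{i\in R}(|g_i|-\gamma)\le t\sum_{i\in R}|g_i|=\langle g,u-v\rangle .$$

Hence $\langle g,v\rangle\le\langle g,h\rangle$, as required. ∎

**Lemma 2.2.** Let $v$ have at most $r$ nonzero entries in $T_0^c$, and let $u=v_S$ for some $S\supset T_0$. Then

$$\big|\langle Au,Av\rangle-\|u\|_2^2\big|\le 2a\|u\|_2^2+\sqrt2\,b\,\|u\|_2\|v_{T_0^c}\|_2 . \tag{2.3}$$

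**Proof.** The left side is $|\langle Eu,v\rangle|$. Put $T=\operatorname{supp}v\setminus T_0$, $p=\|u_{T_0}\|_2$ and $q=\|u_T\|_2$. The matrix $E_{T,T_0}$ is a stack of at most eight matrices with at most $k$ rows each, so its norm is at most $\sqrt8\,a$. Since $\sqrt8\,pq\le p^2+2q^2$, we have

$$|\langle Eu,v_{T_0}\rangle|\le ap^2+\sqrt8\,a\,pq\le 2a\|u\|_2^2 .$$

By the definition of $b$,

$$|\langle Eu,v_T\rangle|\le b(p+q)\|v_T\|_2\le\sqrt2\,b\,\|u\|_2\|v_T\|_2 .$$

Adding the two bounds gives (2.3). ∎

**Proof of Theorem 2.1.** Lemma 2.2 with $u=v$ gives $\delta_{T_0,r}\le2a+\sqrt2\,b\le1-d<1$.

Put $h=x^\star-x$ and take $t,S,u,v$ from Lemma 2.1. Since $x$ is feasible for (1.2),

$$\|x_{T_0}\|_1+\sigma\ge\|x+h\|_1\ge\|x_{T_0}\|_1-\|h_{T_0}\|_1+\|h_{T_0^c}\|_1-\sigma .$$

Feasibility and this inequality give

$$\|Ah\|_2\le2\varepsilon,\qquad rt=\|h_{T_0^c}\|_1\le\sqrt s\,\|u_{T_0}\|_2+2\sigma . \tag{2.4}$$

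Let $U=\|u\|_2$ and $B=(\sqrt s\,U+2\sigma)/\sqrt r$. By (2.2), (2.4) and $r\le s$,

$$\max\big(\|v_{T_0^c}\|_2^2,\ \|h_{T_0^c}\|_2^2\big)\le\|u_{T_0^c}\|_2^2+rt^2\le\frac{s\|u_{T_0^c}\|_2^2+(\sqrt s\,\|u_{T_0}\|_2+2\sigma)^2}{r}\le B^2 . \tag{2.5}$$

The weak RIP gives $\|Au\|_2\le\sqrt2\,U$, so $\langle Au,Av\rangle\le\langle Au,Ah\rangle\le2\sqrt2\,\varepsilon U$. Now (2.3) and (2.5) yield

$$U^2\le2\sqrt2\,\varepsilon U+2aU^2+\sqrt2\,b\,UB,\qquad\text{and hence}\qquad U\le\frac{2\sqrt2}{d}\Big(\varepsilon+\frac{b\sigma}{\sqrt r}\Big).$$

Finally, by (2.5) and $U\le B$,

$$\|h\|_2\le\sqrt{U^2+B^2}\le\frac U2+B=\Big(\frac12+\sqrt{\frac sr}\Big)U+\frac{2\sigma}{\sqrt r}.$$

Substituting the bound on $U$ gives (2.1). ∎

**Proof of Theorem 1.1.** Apply Theorem 2.1 with $k=\lceil r/5\rceil$. Then $d\ge\Delta>0$, and the two coefficients in (2.1) are at most $C_0$ and $C_1$ by a term-by-term comparison. ∎

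**Remark 2.1.** The argument also repairs two steps of [6]. There the weak RIP is deduced from $\sqrt{2r/(5s)}<1/2$, which holds only for $r<5s/8$. Also, a factor $\sqrt{1+2\theta_{T_0,r/5}}$ in (2.22) of [6] becomes $\sqrt{1+\theta_{T_0,r/5}}$ in (2.23) without justification. The proof above shows that the theorem is nevertheless true as printed, for all $r<s$.

**Remark 2.2.** Let $r=5k$ and apply Theorem 2.1 with $4k$ in place of $r$. Its hypothesis becomes

$$2\theta_{T_0,r/5}+\sqrt{\frac{5s}{2r}}\,\theta_{T_0,4r/5}<1,$$

and its coefficients are term by term at most the constants $D_0,D_1$ of [6, Theorem 2.3]. That theorem therefore follows as well, without its restriction $\|A_T\|\le1$ on column submatrices.

**Remark 2.3.** Several ingredients come from earlier work.

- The inequalities (2.4) and the pairing of $Ah$ with $Au$ are standard; see [2].
- The choice of $S$ by a threshold is taken from [4].
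- Singling out the large entries of a vector such as $g$ goes back to the exceptional set of [1, Lemma 2.1].
- The last display in the proof of Lemma 2.1 is the classical greedy bound for the fractional knapsack problem [7].
- The bound $\|E_{T,T_0}\|\le\sqrt8\,a$ is an easy case of the square root lifting inequality; see [3, Section 2].

The closest earlier argument is that of [4], whose polytope lemma would also give Lemma 2.1. That lemma constructs, by induction, a representation valid for all linear functionals at once. Here only one functional matters, so the explicit vector $u-t\operatorname{sgn}(g_R)$ suffices.

## 3 The Weak RIP Constant and CS

This section is not needed for Theorem 1.1. It allows a direct comparison with [4], where the polytope lemma is followed by a quadratic identity with two tuned parameters. Lemma 2.1 makes both steps unnecessary.

**Theorem 3.1.** Let $r\ge1$ be any integer, $\delta=\delta_{T_0,r}$ and $\lambda=\sqrt{1+s/r}$. If $\lambda\delta<1$, then

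$$\|x^\star-x\|_2\le\frac{2}{1-\lambda\delta}\left(\frac{\|x-x_{T_0}\|_1}{\sqrt r}+\lambda\sqrt{1+\delta}\;\varepsilon\right).$$

**Proof.** Define $\sigma,h,t,u,v,U$ as in Section 2. The inequalities (2.2) and (2.4) hold for every $r\ge1$. Put $M=\sqrt{U^2+rt^2}$. By (2.2), both $\|h\|_2$ and $\|v\|_2$ are at most $M$, and

$$U^2=\langle Au,Av\rangle-\langle Eu,v\rangle\le2\varepsilon\sqrt{1+\delta}\,U+\delta UM .$$

Combining this with (2.4) and the triangle inequality in $\mathbf R^2$, we get

$$M\le\lambda U+\frac{2\sigma}{\sqrt r}\le2\lambda\varepsilon\sqrt{1+\delta}+\lambda\delta M+\frac{2\sigma}{\sqrt r}.$$

Solving for $M$ finishes the proof. ∎

**Remark 3.1.** Since $\delta_{T_0,r}\le\delta_{s+r}$, Theorem 3.1 gives recovery under $\delta_{s+r}<\sqrt{r/(s+r)}$, and in particular under $\delta_{2s}<1/\sqrt2$. These conditions are due to T. Cai and A. Zhang [4]. Our error constants differ from theirs, and we do not claim that they are smaller.

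## 4 Conclusions

We have proved the recovery theorem of [6], with its printed constants, from one sparse replacement of the error (Lemma 2.1) and one bilinear estimate (Lemma 2.2). The latter supplies both the weak RIP and the error bound. Theorem 2.1 weakens the hypothesis, lowers the constants and contains Theorems 2.2 and 2.3 of [6]. Theorem 3.1 shows that the same replacement also reaches the recovery condition of [4].
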